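# FINDING THE STATIONARY STATE OF A BOOLEAN NETWORK WITH ACYCLIC JACOBIANS TAKES SUPERPOLYNOMIALLY MANY I-O PAIRS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shih and Dong proved that a Boolean network has exactly one stationary state if none of its discrete Jacobians contains a circuit. This paper asks how hard that state is to find. For black-box networks with $n$ variables and unrestricted in-degree, it is shown that $n^{\Omega(\log n)}$ input-output pairs or Jacobians are necessary, whether the algorithm is deterministic, randomized or quantum. The bound holds even if every asynchronous trajectory is promised to end in the stationary state. Assuming subexponentially secure indistinguishability obfuscation and an exponentially secure injective pseudorandom generator, there is also no polynomial-time algorithm when the network is given as a straight-line program. The main tool is a way of hiding a stationary state inside a network without creating a circuit in any Jacobian.

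## 1. INTRODUCTION

A Boolean program consists of $n$ assignments $x_i'\leftarrow f_i(x)$. Read as a genetic network, each variable is a gene, and the stationary states, those with $f(x)=x$, model the stable conditions of a cell. The discrete Jacobian at $x$ records which genes influence which others in that state. We call $f$ *locally acyclic* if no Jacobian contains a circuit. By a theorem of Shih and Dong [14], such a program has exactly one stationary state. Our problem is: *Given a locally acyclic program, find its stationary state.*

The question comes from an objection of Charney, Cohen and Rizk [6, Section 6]. Discussing the theorems of Soulé [15] and of Remy, Ruet and Thieffry [10], they note that results linking Jacobians to stationary states offer no practical means of locating the state that matters. For small in-degree they avoid the difficulty by reconstructing the whole program from a few Jacobians. It remains to ask whether, in general, the difficulty lies in the proofs or in the theorems themselves.

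The Shih–Dong theorem is the natural test case, since its hypothesis excludes local feedback of every kind, and there are reasons to expect an efficient algorithm. If the union of all the Jacobians is acyclic, $n$ iterations of $f$ reach the stationary state [11]. Under local acyclicity alone, every state is still joined to the stationary state by an asynchronous path of length at most $n$. The uniqueness half of the theorem is also effective, as Section 2 recalls.

The main contribution of this paper is to show that the existence half cannot be made efficient. Theorem 8.2 states that $n^{\Omega(\log n)}$ *I-O* pairs or Jacobians are required, even by quantum algorithms, and even when the asynchronous transition graph has no cycle. Theorem 9.1 shows, under the two cryptographic assumptions above, that the problem stays hard when the text of the program is available. In both theorems the in-degree is unrestricted.

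Section 2 fixes the terminology and Section 3 reviews related work. The hard programs are defined in Section 4, and Section 5 proves that they have no circuits. Sections 6 and 7 show how to evaluate them without knowing their stationary states. The lower bound follows in Section 8 and is extended to explicit programs in Section 9. Section 10 discusses limitations.

## 2. JACOBIANS, CIRCUITS AND STATIONARY STATES

Let $f:\{0,1\}^V\to\{0,1\}^V$ with $|V|=n$, and write $x^j$ for $x$ with coordinate $j$ negated. The *Jacobian* at $x$ is the directed graph on $V$ with an arc $j\to i$ whenever $f_i(x^j)\ne f_i(x)$. Loops count as circuits. An *I-O pair* is a pair $(x,f(x))$ with $x$ chosen by the algorithm, so a Jacobian costs $n+1$ pairs. Logarithms are to base 2.

**Theorem 2.1** (Shih and Dong [14]). *A locally acyclic program has exactly one stationary state.*

The *asynchronous transition graph* has an edge from $x$ to $x^j$ whenever $f_j(x)\neq x_j$. If this graph is acyclic, every maximal asynchronous trajectory ends in a stationary state, whatever the order of the updates.

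Given two stationary states, a circuit can be found with at most $n$ Jacobians, by reading the argument of [10] as an algorithm. Maintain two states $x\ne y$ that are both stationary on the set $I$ where they differ. If $|I|=1$, there is a loop. Otherwise, if some $j\in I$ has no arc into $I\setminus\{j\}$ at $x$, replace $x$ by $x^j$. If there is no such $j$, the Jacobian at $x$ has a circuit inside $I$.

## 3. RELATED WORK

Fixing some variables of a locally acyclic program leaves a locally acyclic program. Its asynchronous transition graph is therefore an orientation of the cube with exactly one sink in every face, that is, a *unique sink orientation* in the sense of Szabó and Welzl [17]. Their algorithm finds the sink with $O(1.61^n)$ queries. For acyclic orientations, $\exp(O(\sqrt n))$ queries suffice in expectation [7].

Schurr and Szabó [13] proved an almost quadratic deterministic lower bound for unique sink orientations, and Batziou, Fearnley, Hollender and Savani [2] an almost cubic one. The closest earlier result is that of Baligács, Disser and Mosis [1], who proved a randomized lower bound of $n^{\Omega(\log n)}$ for acyclic unique sink orientations.

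These bounds do not cover the Shih–Dong class. Their basic operation reorients a face that no edge leaves, and this can create circuits.

**Example.** The program $f_1=x_2\wedge\neg x_3$, $f_2=x_1\wedge x_3$, $f_3=0$ is locally acyclic, and no transition leaves the face $x_1=x_2=0$. Reorienting that face changes $f_3$ to $\neg x_1\wedge\neg x_2$. The Jacobian at $(1,0,0)$ then contains the circuit $1\to3\to2\to1$.

We take our recursive plan from [1]. A hidden target is tested on a sequence of hidden blocks, the first block close to the target opens a new instance, and each level of recursion loses a constant factor in tolerance. The idea of relying on edges that already point toward the new target appears in both [1] and [2]. The new ingredients are a gradual replacement, in reverse order of dependence, that keeps every Jacobian acyclic, and an exact evaluation algorithm based on list decoding.

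To our knowledge, no superpolynomial lower bound was known for locally acyclic programs. Theorem 8.2 implies the query bound of [1], apart from the constant in the exponent. Section 9 adapts the method of Bitansky, Paneth and Rosen [5]. Cryptographic hardness for a different fixed point theorem, that of Tarski, is proved in [3].

## 4. FORMAL DESCRIPTION

Fix an integer $L\ge23$ and put

$$n=2^{64L},\qquad r=2^L,\qquad R=2^{2L+3},\qquad h=rR+2 .$$

Take the complete ordered $r$-ary tree of height $L$. Its leaves have level $0$ and its root $\rho$ has level $L$. A node $w$ of level $k$ carries

- a *pattern* $z_w\in\{0,1\}^V$,
- a partition of $V$ into *groups* $K_{w,1},\dots,K_{w,R}$,
- a *tolerance* $p_w=32^{-k}/4$.

Patterns and groups are arbitrary until Section 6.

A *placement* of a node $a$ assigns a *workspace* $U_u\subseteq V$ to each node $u$ on the path from $\rho$ to $a$. We require that $U_\rho=V$ and that each workspace lie in the preceding one. For every placed node $a$ we define a program $M_a$ on the variables $U_a$. The placement is omitted from the notation, as are restrictions of vectors to subsets. Informally, $M_a$ has stationary state $z_a$, but it imitates its children, one after another, until the input gives evidence of $z_a$.

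**The scan.** Given $x\in\{0,1\}^{U_a}$, start with $U=U_a$ and treat the children $w$ of $a$ from left to right. Give $w$ the workspace $U_w=U$. For $g=1,\dots,R$, output the *block* $U_w\cap K_{w,g}$, said to be *owned* by $w$, and delete it from $U$. Such a block $B$ is *clean* if $x$ and $z_w$ differ in at most $p_w|B|$ of its coordinates.

- As soon as a clean block leaves $|U|\ge|U_a|/2$, the child $w$ *succeeds* and the scan passes to the next child.
- If all $R$ blocks pass without success, then $U$ is empty and the scan stops, *stuck at* $w$.
- If all children succeed, in particular if $a$ is a leaf, the scan is *complete*. What remains of $U$ is output as a last block without owner.

Append empty blocks to obtain $B_1,\dots,B_h$. They partition $U_a$, and $B_h=\emptyset$. The *scan value* $\zeta\in\{0,1\}^{U_a}$ equals $z_w$ on the blocks owned by $w$, and $0$ elsewhere. By construction:

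> **(S)** The block $B_i$, its owner, the owner's workspace and the value of $\zeta$ on $B_i$ depend only on the values of $x$ in $B_1\cup\dots\cup B_{i-1}$.

**Thin sets.** A set $E\subseteq U_w$ is *$t$-thin for $w$* if one of the following holds:

- **(T1)** $|E\cap K_{w,g}|\le p_w|U_w\cap K_{w,g}|+t$ for some $g$;
- **(T2)** $w$ has a parent $a$, and $\{j\in E: z_w(j)=z_a(j)\}$ is $(t+2h)$-thin for $a$.

**Firing.** For the scan of $a$ at $x$, put

$$D_i=\{j\in B_i:\zeta(j)\ne z_a(j)\},\qquad E^a_i=\{j\in U_a:x_j\ne z_a(j)\}\setminus(D_1\cup\dots\cup D_i).$$

Thus $E_0^a\supseteq E_1^a\supseteq\dots\supseteq E_h^a$, and $E_0^a$ does not depend on the scan. For $1\le i\le h$, we say that $a$ *fires at* $i$ if $E^a_i$ is $2i$-thin for $a$.

**The program.** For $j\in B_i$ define

$$M_a(x)_j=\begin{cases} z_a(j)&\text{if $a$ fires at $i$,}\\ M_w(x)_j&\text{if it does not, and the scan is stuck at the owner $w$ of $B_i$,}\\ \zeta(j)&\text{otherwise.}\end{cases}$$

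The hard program is $f=M_\rho$.

**Lemma 4.1.**

*(a) If $E$ is $t$-thin for $w$, and $E'\subseteq U_w$ satisfies $|E'\setminus E|\le c$, then $E'$ is $t'$-thin for every $t'\ge t+c$. In particular, a node that fires at $i$ fires at all later indices.*

*(b) If $E_0^w$ is $2$-thin for $w$, then $w$ fires at every index and $M_w(x)=z_w$.*

*(c) Suppose that $a$ fires at some index. If its scan is stuck at $w$, then $E_0^w$ is $0$-thin for $w$. In any case, $M_a(x)=\zeta$ on every block at which $a$ does not fire.*

*Proof.* Part (a) is clear for (T1), and follows for (T2) by induction from the root. Part (b) follows from (a).

For (c), suppose that $a$ fires at $i$ and the scan is stuck at $w$. Then $\zeta=z_w$ on $U_w$. A coordinate $j\in E_0^w$ with $z_w(j)=z_a(j)$ therefore lies in none of $D_1,\dots,D_h$ and has $x_j\ne z_a(j)$, so it lies in $E^a_i$. Since $2i\le 2h$, clause (T2) holds for $E_0^w$ with $t=0$. By (b), $M_w(x)=z_w=\zeta$ on $U_w$, which gives the last assertion. For a complete scan that assertion is the definition. $\square$

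## 5. ABSENCE OF CIRCUITS

The test at $i$ does not read the coordinates $D_i$ that it overwrites. Whenever this test is about to change its outcome, all later blocks have already been overwritten. These two facts prevent feedback within one level, and (T2) prevents it between levels.

**Proposition 5.1.** *For every placed node $a$, the program $M_a$ is locally acyclic.*

*Proof.* We use induction on the level. Suppose that the Jacobian at $x$ has a circuit with vertex set $C$. Let $B_i$ be the first block of the scan at $x$ that meets $C$. Then $i<h$. Put

$$Y=\{x\}\cup\{x^j:j\in C\}.$$

Every coordinate of $M_a$ indexed by $C$ is non-constant on $Y$. By (S), all states of $Y$ share the scan up to and including $B_i$, and hence share $D_1,\dots,D_i$.

*Case 1: $a$ fires at $i$ in some state of $Y$.* The sets $E^a_i$ of two states of $Y$ differ in at most two elements. By Lemma 4.1(a), $a$ fires at all indices greater than $i$ in every state of $Y$. Throughout $Y$, therefore, $M_a$ equals $z_a$ outside $B_1\cup\dots\cup B_i$. By Lemma 4.1(c), it equals either $z_a$ or $\zeta$ on $B_i$. It follows that $C\subseteq D_i$.

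But then $E_i^a$ is the same in all states of $Y$. So $a$ fires at $i$ in all of them, and $M_a$ is constant on $C$. This is a contradiction.

*Case 2: $a$ fires at $i$ in no state of $Y$.* The block $B_i$ has an owner $w$, since otherwise $M_a$ would vanish on $B_i$ throughout $Y$. This settles level $0$. The workspace $U_w$ is the same in all states of $Y$.

Suppose that $E_0^w$ is $1$-thin for $w$ at $x$. Then it is $2$-thin throughout $Y$. By Lemma 4.1(b), $M_a=z_w$ on $B_i$ throughout $Y$, whether or not the scan is stuck at $w$. This is impossible because $B_i$ meets $C$.

Hence $E_0^w$ is not $1$-thin at $x$, and so it is $0$-thin in no state of $Y$. In each of these states no block of $w$ is clean, so the scan is stuck at $w$. By Lemma 4.1(c), $a$ fires at no index. Consequently $C\subseteq U_w$, and $M_a=M_w$ on $U_w$ throughout $Y$. The circuit thus lies in a Jacobian of $M_w$, contrary to the induction hypothesis. $\square$

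**Proposition 5.2.** *For every placed node $a$, the asynchronous transition graph of $M_a$ is acyclic.*

*Proof.* Again we use induction on the level. Suppose that there is a cycle, and let $C$ be the set of coordinates that change along it. Each of them moves in both directions, so the corresponding coordinate of $M_a$ is non-constant on the cycle. Let $B_i$ be the first block that meets $C$. By (S), the scan up to and including $B_i$ is the same all along the cycle.

If $a$ fires at $i$ in some state of the cycle, the next move is toward $z_a$ and does not enlarge $E_i^a$. Then $a$ fires at $i$ all along the cycle and $M_a=z_a$ on $C$, which is impossible. So $a$ never fires at $i$. As before, $B_i$ has an owner $w$, with a fixed workspace.

Call a state of the cycle *settled* if $w$ succeeds or $a$ fires at some index. In a settled state, Lemma 4.1(c) and the definition give $M_a=z_w$ on every block of $w$ at which $a$ does not fire, and in particular on $B_i$. Hence not all states of the cycle are settled.

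We claim that the successor of a settled state is settled. Let the move take place in $B_s$, where $s\ge i$.

- If $a$ fires at $s$, it still does so after the move, because the scan up to $B_s$ is unchanged and $E_s^a$ does not grow.
- If $B_s$ comes after the blocks of $w$, then $w$ succeeds both before and after the move.
- Otherwise the move is in a block of $w$ and is toward $z_w$. Clean blocks of $w$ stay clean, so a success of $w$ persists. If $w$ succeeds neither before nor after the move, the scan is unchanged and $a$ fired at $h$ before the move. The set $E_h^a=\{j:x_j\ne\zeta(j)=z_a(j)\}$ does not grow under a move toward $\zeta$, so $a$ still fires at $h$.

This proves the claim, so no state of the cycle is settled. The cycle is therefore a cycle of $M_w$, contrary to the induction hypothesis. $\square$

**Corollary 5.3.** *The program $f$ is locally acyclic, its asynchronous transition graph is acyclic, and its only stationary state is $z_\rho$.*

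*Proof.* At $x=z_\rho$ the set $E_0^\rho$ is empty, so $f(x)=z_\rho$ by Lemma 4.1(b). The rest follows from the two propositions and Theorem 2.1. $\square$

## 6. REPRESENTATION OF PATTERNS AND GROUPS

Let $\mathbb F$ be the field with $Q=2^{32L}$ elements, and take $V=\mathbb F\times\mathbb F$. Put

$$m=2^L,\qquad \delta=\frac1{4\cdot32^{L+1}R}=2^{-7L-10}.$$

Give each node $w$ a *name* $\nu_w\in\{0,1\}^m$. If $w$ has level $k$, let

$$P_w(X)=X^{k(m+1)}\Big(X^m+\sum_{s=0}^{m-1}\nu_w(s)X^s\Big).$$

Fix an $\mathbb F_2$-linear surjection $\pi:\mathbb F\to\mathbb F_2^{\,1+\log R}$. For $j=(\alpha,y)\in V$, the first bit of $\pi(yP_w(\alpha))$ is $z_w(j)$, and the other bits specify the group of $w$ that contains $j$. Since $P_w$ has at most $m+1$ distinct roots,

$$|K_{w,g}|\le n/R+(m+1)Q\le 2n/R. \tag{1}$$

The next lemma says that patterns and groups behave like random ones on any given set, unless that set and the state reveal a name. Its proof uses the standard list decoding of Reed–Solomon codes concatenated with Hadamard codes, as in [16]. We need the theorem of Guruswami and Sudan [9]: given $N$ distinct points of $\mathbb F^2$, all polynomials of degree at most $d$ passing through more than $\sqrt{dN}$ of them can be listed in time polynomial in $N$ and $Q$.

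**Lemma 6.1.** *Given $x\in\{0,1\}^V$ and $A\subseteq V$, one can compute in time $n^{O(1)}$ a list $\Lambda(x,A)$ of strings with the following property. Let $W$ be a set of nodes of distinct levels, none of whose names is in the list. Then for all $a\in W$, $S\subseteq W$ and $g$,*

$$\left|\ \#\{j\in A\cap K_{a,g}: x_j\ne z_u(j)\text{ for all }u\in S\}-\frac{|A|}{2^{|S|}R}\ \right|\le\delta n. \tag{2}$$

*Proof.* Let $\chi(c)=(-1)^{\operatorname{Tr}c}$, where $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ is the trace. Let $\varphi(j)$ be either $1_A(j)$ or $1_A(j)(-1)^{x_j}$. For both choices we find all polynomials $P$ of degree at most $d=2^{2L}$ such that

$$\Big|\sum_{\alpha,y}\varphi(\alpha,y)\,\chi(yP(\alpha))\Big|\ge\delta n. \tag{3}$$

Call $(\alpha,c)$ *heavy* if $|\sum_y\varphi(\alpha,y)\chi(yc)|\ge\delta Q/2$. By Parseval's identity there are $N\le4Q/\delta^2$ heavy points. A polynomial satisfying (3) passes through at least $\delta Q/2$ of them. Since $Q>2^{30L+44}=16d/\delta^4$, this number exceeds $\sqrt{dN}$, and [9] applies. Make each nonzero polynomial found monic, and put the $m$ coefficients after its leading one in the list if they form a binary string.

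Now expand in characters the indicator of the conditions $j\in K_{a,g}$ and $x_j\ne z_u(j)$ for $u\in S$. The count in (2) becomes the average of $2^{|S|}R$ terms, one of which is $|A|$. Every nonzero linear form in $\pi(c)$ equals $\operatorname{Tr}(c'c)$ for some $c'\neq0$. So each other term is, up to sign, a sum as in (3) with

$$P=\sum_{u\in W}c_uP_u,$$

where the $c_u\in\mathbb F$ are not all zero. Its degree is less than $(L+1)(m+1)\le d$.

Different levels occupy disjoint ranges of exponents. If (3) held for $P$, the name of the highest $u$ with $c_u\ne0$ would therefore be in the list. Hence each of these terms is smaller than $\delta n$ in absolute value, and (2) follows. $\square$

## 7. THE EVALUATION ALGORITHM

Number the nodes $1,\dots,T$ in post-order, so that $\rho=T$ and $2^{L^2}<T<2^{L^2+1}$. Add a public name $\nu_0$. For $0\le u,v\le T$ define

$$\mathcal O(u,\nu,v)=\begin{cases}\nu_v&\text{if }\nu=\nu_u\text{ and }v\le u+1,\\ \bot&\text{otherwise.}\end{cases}$$

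With this oracle one can verify a name, obtain the next name, and recall any earlier one.

The *route* of a state $x$ starts at $\rho$ and passes from each node to the child at which its scan is stuck. It ends at a node whose scan is complete. The value $f(x)$ is determined by the scans and firings of the nodes on the route. A scan gives each child at least half of its parent's workspace. So every node $w$ of level $k$ met in these scans satisfies

$$|U_w|\ge2^{k-L}n. \tag{4}$$

**Lemma 7.1.** *If $a$ is on the route and its scan is stuck at $w$, then $x$ differs from the scan value of $a$ in more than $p_w|U_a|/4$ coordinates.*

*Proof.* Take the shortest initial segment of the scan that covers more than half of $U_a$. Every clean block in it, except possibly the last block, caused a success. There were at most $r-1$ successes, so at most $r$ of its blocks are clean. By (1) and (4), their total size is at most $2rn/R=2^{-L}n/4\le|U_a|/4$. The remaining blocks cover more than $|U_a|/4$ coordinates, and in each of them the proportion of differences exceeds $p_w$. $\square$

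To *probe* a set $A$ for a node $u$ means to test every string of $\Lambda(x,A)$ as a name of $u$, using $\mathcal O$.

**Algorithm 1** (input $x$)

1. Compute the route. Before scanning a child $w$, probe $U_w$ for $w$. If its name is not found, declare the scan stuck at $w$.
2. Let $w$ be the last node of the route, and obtain its name from $\mathcal O$.
3. Recall the names of the route nodes below $w$. If $w=\rho$, go to step 4. Otherwise let $a_1,a_2,\dots$ be the ancestors of $w$ in ascending order, and probe each of the following sets for each ancestor:
   - the workspaces $U_{a_d}$;
   - the set $A^*$ on which $x$ differs from the scan value of $a_1$;
   - for every route node $u$ at or below $w$ and every $i$, the set $A_{u,i}$ of those $j\in E^u_i$ at which the patterns of all nodes on the path from $u$ to $w$ agree.

   If the name of an ancestor is found, replace $w$ by that ancestor and repeat step 3.
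4. Compute $f(x)$ as if no ancestor of $w$ fired and clause (T2) were absent at $w$.

**Proposition 7.2.** *For every choice of names and every $x$, Algorithm 1 returns $f(x)$. It uses $n^{O(1)}$ steps and oracle calls, with an exponent independent of $L$.*

*Proof.* In step 1, suppose that the name of $w$ is not found. By (2), each block of $w$ has at least $|U_w|/(2R)-\delta n$ differences from $z_w$, and has size at most $|U_w|/R+\delta n$. Since $p_w\le1/4$ and $|U_w|/(4R)>2\delta n$, no block is clean. The route and its workspaces are therefore computed correctly, and the names of all children that succeed are known.

The post-order predecessor of the last node of the route is the child that succeeded most recently in step 1, or $0$ if there was none. So step 2 takes one oracle call.

In step 3, the route nodes below $w$ precede $w$ in post-order, so their names can be recalled. All the sets to be probed can be computed from known names and workspaces. This step is performed at most $L+1$ times and probes $O(Lh)$ sets each time, which gives the bound on the cost.

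It remains to justify step 4 when $w\ne\rho$. At that point the last round of probes has found no ancestor's name. We claim that if a set $A$ probed in that round has $|A|\ge p_w|U_w|/4$, then

$$\{j\in A:x_j\ne z_{a_1}(j)\}\ \text{ is not $t$-thin for $a_1$, for any } t\le 2h(k+2), \tag{5}$$

where $k$ is the level of $w$.

Unfolding (T2), we must show that (T1) fails at every $a_d$, with an additive term of at most $2h(L+1)$, for the set

$$A_d=\{j\in A: x_j\ne z_{a_1}(j),\ \dots,\ x_j\ne z_{a_d}(j)\}.$$

Put $\mu=p_w|U_w|/R$. We have $|U_{a_d}|\le2^d|U_w|$ and $p_{a_d}=32^{-d}p_w$. Applying (2) to $A$ and to $U_{a_d}$ gives, for every $g$,

$$|A_d\cap K_{a_d,g}|\ge\frac{\mu}{4\cdot2^d}-\delta n,\qquad p_{a_d}|U_{a_d}\cap K_{a_d,g}|\le\frac{\mu}{16^d}+\delta n .$$

By (4) and $d\le L-k$,

$$\frac{\mu}{4\cdot2^d}-\frac{\mu}{16^d}\ \ge\ \frac{\mu}{8\cdot2^d}\ \ge\ \frac{n}{32^{k+1}\,4^{L-k}R}\ \ge\ 4\delta n .$$

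Since $2h(L+1)<2\delta n$, this proves (5).

By Lemma 7.1, (5) applies to $A^*$. The set it describes is then $E_h^{a_1}$, so $a_1$ fires at no index. If a higher ancestor fired, Lemma 4.1(b) and (c) would make every route node below it fire, including $a_1$. So no ancestor of $w$ fires.

Finally, consider whether a route node $u$ at or below $w$ fires at $i$. Unfolding the definition, we test (T1) at each node from $u$ to $w$, and the set tested at $w$ is $A_{u,i}$. If one of these tests holds, (T2) at $w$ is not needed. If they all fail, summing over the groups of $w$ gives $|A_{u,i}|>p_w|U_w|$. Every $j\in A_{u,i}$ has $x_j\ne z_w(j)$, so (T2) at $w$ concerns exactly the set in (5), with $t\le2h(k+2)$, and it fails too. Omitting that clause therefore changes nothing. $\square$

## 8. THE NUMBER OF REQUIRED JACOBIANS

The following lemma is an instance of the hybrid argument of Bennett, Bernstein, Brassard and Vazirani [4].

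**Lemma 8.1.** *Let the names be independent and uniform. A quantum algorithm that knows $\nu_0$ and makes $q<T$ calls to $\mathcal O$ outputs $\nu_T$ with probability at most $2^{-m}+4q\,2^{-m/2}$.*

*Proof.* Let $\mathcal O_t$ agree with $\mathcal O$ when $u<t$, and return $\bot$ otherwise. It depends only on $\nu_0,\dots,\nu_t$. Consider the modified run whose $t$th call is answered by $\mathcal O_t$. Its state $\psi_t$ before that call depends only on $\nu_0,\dots,\nu_{t-1}$.

The two oracles differ only on triples with $u\ge t$ and $\nu=\nu_u$. The expected squared amplitude of $\psi_t$ on these triples is at most $2^{-m}$. Hence

$$\mathbb E\,\|(\mathcal O-\mathcal O_t)\psi_t\|\le2\cdot2^{-m/2}.$$

By telescoping, the final states of the true and modified runs are at expected distance at most $2q\,2^{-m/2}$. Their success probabilities differ by at most twice this amount. The modified run is independent of $\nu_T$, so it succeeds with probability at most $2^{-m}$. $\square$

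**Theorem 8.2.** *Let $c=1/5000$. For all large $n$ there is a distribution on locally acyclic programs with $n$ variables, all having acyclic asynchronous transition graphs, with the following property. Any deterministic, randomized or quantum algorithm that requests at most $n^{c\log n}$ I-O pairs or Jacobians outputs the stationary state with probability at most $2^{-n^c}$.*

*Proof.* Take $L=\lfloor(\log n)/64\rfloor$ and form $f$ with independent uniform names. Assign the constant $0$ to any surplus variables. Corollary 5.3 gives both acyclicity properties.

By Proposition 7.2, each request can be answered with $n^{O(1)}$ calls to $\mathcal O$. Algorithm 1 is deterministic and exact, so it can also be run reversibly to answer quantum requests. The total number of calls is at most $2^{c\log^2n+O(\log n)}$. Since $c<1/4096$, this is less than $2^{L^2}<T$ for large $n$.

The stationary state $z_\rho$ has the form $z_\rho(\alpha,y)=\operatorname{Tr}(c_0\,yP_\rho(\alpha))$ for a fixed $c_0\ne0$. It determines every value of $P_\rho$, and hence $\nu_T$, in polynomial time. Lemma 8.1 therefore bounds the probability of finding it by $2^{-m}+4T\,2^{-m/2}$. As $m\ge n^{1/64}/2$, this is at most $2^{-n^c}$ for large $n$. $\square$

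## 9. EXTENSION TO EXPLICIT PROGRAMS

Suppose now that the algorithm receives a straight-line program for $f$, that is, a list of Boolean gates. We assume that the following hold for some $\varepsilon>0$ and all large parameters. Adversaries are classical and non-uniform.

**(A1)** There is an indistinguishability obfuscator. This is a randomized polynomial-time transformation of straight-line programs that exactly preserves the function computed. At security parameter $\lambda$, no adversary running in time $2^{\lambda^\varepsilon}$ distinguishes the obfuscations of two equivalent programs of the same polynomial size with advantage above $2^{-\lambda^\varepsilon}$.

**(A2)** There is a polynomial-time computable family of injections $\Gamma:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ such that no adversary running in time $2^{\varepsilon\kappa}$ distinguishes the image of a uniform string from a uniform string with advantage above $2^{-\varepsilon\kappa}$.

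Applied to $\Gamma$, the construction of [8] gives a pseudorandom function $\Phi:\{0,\dots,T\}\to\{0,1\}^m$ with an $m$-bit key. This function is *puncturable* (see [12]). That is, for every $\tau$ there is a punctured key that evaluates $\Phi$ at all points other than $\tau$. Given that key, polynomial-time adversaries distinguish $\Phi(\tau)$ from uniform with advantage $2^{-\Omega(m)}$.

**Theorem 9.1.** *Assume (A1) and (A2). For $n=2^{64L}$ one can sample, in time $n^{O(1)}$, a straight-line program that always computes a locally acyclic $f$ with acyclic asynchronous transition graph, such that every classical polynomial-time adversary finds its stationary state with probability $n^{-\omega(1)}$.*

*Proof.* Take $\nu_v=\Phi(v)$ with a random key. Then $\mathcal O$ has a program of size $m^{O(1)}$. Pad it to the size of the largest variant used below, and obfuscate it with $\lambda=m$. Substitute the result and $\nu_0$ into Algorithm 1. By Proposition 7.2 this gives a program of size $n^{O(1)}$ for $f$, and Corollary 5.3 applies.

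The stationary state yields $\nu_T$. It therefore suffices to show that an adversary given $\nu_0$ and the obfuscated oracle finds $\nu_T$ with probability $n^{-\omega(1)}$. We change this experiment in four steps, each of which changes the success probability by $n^{-\omega(1)}$. The first two follow [5]. Put $\kappa=L^2$, and note that $2^{\varepsilon\kappa}=n^{\omega(1)}$.

*Step 1.* Choose a uniform $\eta\in\{0,1\}^{2\kappa}$. Make the oracle return $\bot$ when $v=u+1$, $u<2^\kappa$ and $\Gamma(u)=\eta$. With probability $1-2^{-\kappa}$ the function is unchanged, and (A1) applies.

*Step 2.* Take $\eta=\Gamma(u^*)$ for a uniform $u^*<2^\kappa<T$. This is justified by (A2). The oracle now refuses the step from $u^*$ to $u^*+1$.

*Step 3.* Choose a uniform $\sigma\in\{0,1\}^m$, and change the names to $\nu_v=\Phi(v)\oplus\sigma$ for all $v>u^*$. We do this one index $\tau$ at a time. By (A1) we may use the key punctured at $\tau$ and store $\nu_\tau$ as a constant. Given that key and $\sigma$, both $\Phi(\tau)$ and $\Phi(\tau)\oplus\sigma$ are indistinguishable from uniform. So we may exchange them and then restore the full key by (A1). Success can be tested from the punctured key, $\sigma$ and the stored constant. The total change is $O(T)\big(2^{-m^\varepsilon}+2^{-\Omega(m)}\big)=n^{-\omega(1)}$.

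*Step 4.* Remove $\sigma$ from the program and store only $\Gamma(\sigma)$. An accepted call with $u\le u^*$ has $v\le u^*$, so it never needs $\sigma$. On a call with $u>u^*$ and $v\le u+1$, compute $\sigma'=\nu\oplus\Phi(u)$. Reject unless $\Gamma(\sigma')=\Gamma(\sigma)$, and otherwise answer using $\sigma'$ in place of $\sigma$. Since $\Gamma$ is injective, the function is unchanged and (A1) applies.

In the last experiment, the adversary's input can be generated from $\Gamma(\sigma)$ without knowing $\sigma$. An adversary that finds $\nu_T$ thus inverts $\Gamma$, because $\sigma=\nu_T\oplus\Phi(T)$. By (A2) this happens with probability $2^{-\Omega(m)}$. $\square$

## 10. FINAL REMARKS

For the Shih–Dong theorem, the kind of difficulty noted in [6] is intrinsic. The Jacobians can guarantee a unique stationary state, and every asynchronous trajectory can converge to it, while no polynomial number of experiments locates it.

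Two limitations should be kept in mind. First, the lower bound is superpolynomial but not exponential. Each level of the tree divides the tolerance by 32 and may halve the workspace, so the construction has room for only $O(\log n)$ levels. A wide gap remains between Theorem 8.2 and the upper bounds quoted in Section 3.

Second, our programs have large in-degree. This is unavoidable in Theorem 8.2, since a program of bounded in-degree can be reconstructed from polynomially many *I-O* pairs [6]. Reconstruction does not by itself compute the stationary state, however. We do not know whether that state can be found in polynomial time for explicitly given locally acyclic programs of bounded in-degree.
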